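\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Sp}{\mathbb S}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\VI}{\text{\sc vi}}
\newcommand{\cV}{\mathcal V}
\newcommand{\sing}{\mathrm{sing}}
\newcommand{\HS}{\mathrm{HS}}

\title{A Trained Network Contains an Untrained One:\\ Tangent Spectra and Lazy Variable Importance after Feature Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lazy training estimates the importance of a variable by linearizing a fitted neural network instead of refitting it. Its accuracy is decided by the tangent kernel at the fitted weights, about which little is known once the network has learned features. We determine this kernel for two-layer ReLU networks in the mean-field scaling, trained to equilibrium by noisy gradient descent with weight decay. We show that a constant fraction of the $m$ hidden units have independent uniform directions, as they did before training. It follows that on any $d$ of the inputs the $k$-th eigenvalue has order $k^{-1-1/d}$, for all $k$ up to a constant multiple of $m$. We also give the large-sample limit of the kernel, which does not depend on the law of the covariates. We then prove that lazy training, with a ridge penalty or with early stopping, yields $\sqrt n$-efficient estimates of variable importance and Shapley values. This covers every finite two-layer ReLU regression function with Gaussian mixture covariates, and requires no assumption on the kernel. On such problems the required accuracy can fail for every fixed kernel, and it can fail if the noise is removed from training.
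\end{abstract}

\section{Introduction}
Users of a predictive model often need to know which inputs carry information about the response. A standard measure of variable importance (VI) is the increase in the best attainable risk when an input is withheld \cite{lei,williamson}. Estimating it directly takes one model fit per variable, and Shapley values take one fit per subset of variables.

Gao, Stevens, Willett and Raskutti \cite{gao} proposed to fit a single network and to obtain each reduced model by ridge regression on its gradient features. Their guarantee for this method, LazyVI, rests on assumptions about the neural tangent kernel (NTK) at the fitted weights. They observed that spectral results for the NTK mostly concern random weights, and asked for the spectrum at the trained model, partly in order to justify early stopping. Sun and Raskutti \cite{sun} later analyzed early stopping when the kernel stays close to a fixed limit whose reproducing kernel Hilbert space contains the reduced model. Classification is studied in \cite{singh}. The experiments of \cite{gao} suggest that a fixed kernel misses something, since linearizing at random weights performed much worse than linearizing at trained ones.

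At random weights the NTK \cite{jacot} is well understood \cite{bach,bietti,nguyen,montanari}. Less is known after training. Lobo et al.\ \cite{lobo} compare eigenvalues of the conjugate kernel before and after one large gradient step. Tsipory et al.\ \cite{tsipory} bound the least NTK eigenvalue during Langevin training by a change of measure, which requires the width to exceed the inverse temperature. In the mean-field regime \cite{mei,chizat22,nitanda} studied here, the inverse temperature is much larger than the width. Statistical physics predicts that wide Bayesian networks can place what they learn in a few exceptional units \cite{meegen,twofluid}, and large-deviation descriptions of learned kernels appear in \cite{papa}. We know of no earlier result that gives the eigenvalue decay of the tangent kernel of a finite network trained to convergence in this regime.

The main contribution of this paper is \textbf{a description of the tangent kernel after feature learning, and a proof that it supports efficient inference without retraining}. It has four parts.
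\begin{enumerate}
\item A trained wide layer contains an untrained layer of proportional width (Theorem \ref{thm:fresh}). This does not depend on the form of the activation or the loss.
\item For two-layer ReLU networks, we obtain matching upper and lower eigenvalue bounds at finite width (Theorem \ref{thm:spec}) and the large-sample limit of the kernel (Theorem \ref{thm:limit}). This answers the question of \cite{gao} for these networks.
\item Ridge and early-stopped lazy training give efficient estimates of VI and Shapley values (Theorem \ref{thm:vi}).
\item Both feature learning and training noise are needed for this (Proposition \ref{prop:need}).
\end{enumerate}

\section{Notation and Preliminaries}
We observe $n$ independent training copies of $(X,Y)\in\R^p\times\R$, with law $P$ and empirical law $P_n$. An independent test sample of size $n$ has empirical law $P_n'$. The dimension $p$ is fixed. We write $\|\cdot\|$ for the $L_2(P)$ norm of a function and for the total variation norm of a measure. The norm and inner product of $L_2(P_n)$ are $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$. Constants $c,C>0$ may change between lines but do not depend on $n$ or on the width.

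For $S\subseteq[p]$, let $x^S$ be $x$ with the coordinates outside $S$ set to zero. For centered covariates this is mean imputation. Put
\[
f_S(X)=\E[Y\mid X^S],\qquad \epsilon_S=Y-f_S(X),\qquad f_0=f_{[p]},\qquad \epsilon=\epsilon_{[p]}.
\]
Let $\bar x=(x,1)$ and $\bar x^S=(x^S,1)$. Let $\Sp$ be the unit sphere of $\R^{p+1}$, with uniform probability measure $du$. For $u\in\Sp$ and a finite signed measure $\nu$ on $\Sp$, define
\[
\sigma_u(x)=(u\cdot\bar x)_+,\qquad \one_u(x)=\one\{u\cdot\bar x>0\},\qquad f_\nu=\int\sigma_u\,d\nu(u).
\]
We call $\nu$ a \emph{representation} if $f_\nu=f_0$. A direction $v\in\Sp$ with $(v_1,\dots,v_p)\ne0$ is a \emph{kink} of $f_0$ if $\nu(\{v\})+\nu(\{-v\})\neq0$. By Lemma \ref{lem:kink}, this sum is the same for all representations.

\section{Estimating Variable Importance}
Let $V_S=\E\epsilon_S^2$. The importance and the Shapley value of variable $j$ are
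\begin{equation}\label{eq:vi}
\VI_j=V_{[p]\setminus\{j\}}-V_{[p]},\qquad
\psi_j=\sum_{S\not\ni j}\frac1p\binom{p-1}{|S|}^{-1}\big(V_S-V_{S\cup\{j\}}\big).
\end{equation}
A single neuron shows what an estimator of $f_S$ has to learn.

\begin{example}\label{ex}
Let $X$ be a nondegenerate Gaussian vector. If $u_j=0$ for all $j\in[p]\setminus S$, then $\E[\sigma_u(X)\mid X^S]=\sigma_u(X)$. Otherwise, given $X^S$, the variable $u\cdot\bar X$ is normal with affine mean and constant positive variance. Then $\E[\sigma_u(X)\mid X^S]$ is smooth, with bounded derivatives of every positive order.
\end{example}

Removing variables thus either keeps a neuron or smooths it. We will see that the learned units handle the first case and the untrained units handle the second.

\subsection{The Full Model}
The network has $m$ units $\theta_i=(a_i,w_i)\in\R\times\R^{p+1}$, with directions $u_i=w_i/|w_i|$. Set
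\[
h_\theta(x)=\frac1m\sum_{i=1}^m a_i(w_i\cdot\bar x)_+,\qquad
N=\frac1m\sum_{i=1}^m|\theta_i|^2,\qquad R_n(f)=\tfrac12\|Y-f\|_n^2 .
\]
Noisy gradient descent with weight decay $\lambda$ is the diffusion
\[
d\theta=-m\nabla\big[R_n(h_\theta)+\tfrac\lambda2N\big]dt+s\sqrt{2\lambda}\,dB_t .
\]
Let $\gamma=\mathcal N(0,s^2I)$, the natural initial law of a unit. The stationary law of the diffusion is
\begin{equation}\label{eq:gibbs}
\pi(d\theta)\propto\exp\Big\{-\frac{m}{\lambda s^2}R_n(h_\theta)\Big\}\,\gamma^{\otimes m}(d\theta).
\end{equation}
The \emph{trained network} is one draw $\theta\sim\pi$. It plays the role of the exact risk minimizer in \cite{gao}.

\begin{assumption}\label{ass}
(a) $X$ has a positive continuous density that decays faster than every power of $|x|$, and $Y$ has moments of all orders. (b) $f_0$ has a representation. (c) $s>0$ is fixed, $\lambda=n^{-1/2}$, and $m\ge n^\zeta$ for a fixed $\zeta\in\big(\frac12,\frac{p+1}{2p+1}\big)$.
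\end{assumption}

Part (b) says that $f_0$ belongs to the variation space of ReLU networks \cite{bach}. There is no upper limit on the width.

\subsection{The Reduced Models}
The gradient features are $\phi_\theta(x)=\sqrt m\,\nabla_\theta h_\theta(x)$. The $i$-th block of this vector is $m^{-1/2}\one_{u_i}(x)\,(w_i\cdot\bar x,\ a_i\bar x)$. The tangent kernel is $K_\theta(x,x')=\phi_\theta(x)\cdot\phi_\theta(x')$. For $S\neq[p]$, consider the linearized model and its loss on the same training sample:
\[
F_\Delta(x)=h_\theta(x^S)+\Delta\cdot\phi_\theta(x^S),\qquad L(\Delta)=R_n(F_\Delta).
\]
Let $t=n^\zeta$. We take $\hat f_S=F_{\hat\Delta}$, where $\hat\Delta$ is computed in either of two ways.
\begin{itemize}
\item \emph{Ridge:} minimize $L(\Delta)+|\Delta|^2/(2t)$.
\item \emph{Early stopping:} from $\Delta=0$, take $k$ gradient steps on $L$ of size $t/k\le1/\|\nabla^2L\|_{\rm op}$.
\end{itemize}
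Let $\hat f_{[p]}=h_\theta$ and $\hat V_S=P_n'(Y-\hat f_S)^2$. Substituting $\hat V_S$ in \eqref{eq:vi} defines $\widehat\VI_j$ and $\hat\psi_j$. Unlike the algorithm of \cite{gao}, we predict with the linearized model itself. In the mean-field scaling it need not be close to the network with shifted weights.

\section{The Tangent Kernel after Training}
\subsection{An Untrained Subnetwork}
The first result concerns a general wide layer with units $(a_i,w_i)\in\R\times\R^q$. We define $N$ and $\gamma$ as before.

\begin{theorem}\label{thm:fresh}
Let $A>0$ and $R^2=4(A+1)$. Let $\pi\propto e^{-H}\gamma^{\otimes m}$ be a probability measure. Suppose that $H$ is symmetric in the units, does not depend on $w_i$ when $a_i=0$, and satisfies $|\partial_{a_i}^2H|\le1/(2s^2)$ whenever $|w_i|\le R$.

There is $c_0=c_0(A,s,q)>0$ with the following property. For $i\le m/2$, let $\xi_i\sim\mathrm{Bernoulli}(c_0)$, and let $W_i$ have law $\mathcal N(0,s^2I_q)$ conditioned on $|w|\le R$, all independent. These variables can be coupled with $\theta\sim\pi$ so that, with probability at least $1-\E_\pi(N-A)_+$,
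\[
w_i=W_i\quad\text{and}\quad|a_i|\ge s\qquad\text{for every $i$ with }\xi_i=1.
\]
\end{theorem}

No bound on $H$ or its gradient is needed, so $\pi$ may be very far from $\gamma^{\otimes m}$. By conditioning on the other weights, one can apply the theorem to the last hidden layer of a deeper network.

\subsection{The Spectrum}
Let $\Lambda_1^S\ge\Lambda_2^S\ge\cdots$ be the eigenvalues of the kernel $K_\theta(x^S,x'^S)$ on $L_2(P)$. This is the kernel that lazy training uses for the subset $S$.

\begin{theorem}\label{thm:spec}
Under Assumption \ref{ass}, there is a constant $A$ such that the following hold with probability tending to one.
\begin{enumerate}
\item[(a)] $N\le A+1$, and the coupling of Theorem \ref{thm:fresh} succeeds, with $(\xi_i,W_i)_i$ independent of the data.
\item[(b)] For every $S$ of size $d\ge1$,
\[
c\,k^{-1-1/d}\le\Lambda_k^S\le C\,k^{-1-1/d}\qquad\text{for all }1\le k\le cm .
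\]
The upper bound holds for all $k$.
\end{enumerate}
\end{theorem}

The kernel has rank at most $(d+1)m$, so the range of $k$ is optimal up to a constant.

\subsection{The Limiting Kernel}
Write a signed measure as $\nu=\rho\,du+\nu_\sing$, where $\nu_\sing$ is singular. By Lemma \ref{lem:var}, there are a unique $g:\Sp\to(-1,1)$ and a unique $Z\geq1$ with
\begin{equation}\label{eq:g}
\rho=\frac{(p+1)s^2\,g}{Z(1-g^2)^{(p+3)/2}},\qquad Z=\int(1-g^2)^{-(p+1)/2}du .
\end{equation}
Define a law for one unit, and a cost, by
\[
d\gamma_g=Z^{-1}e^{a|w|g(w/|w|)/s^2}d\gamma,\qquad
J(\nu)=\int g\rho\,du-s^2\log Z+\|\nu_\sing\| .
\]
Define also the kernel
\begin{gather}
K[\nu](x,x')=\bar x\cdot\bar x'\int\one_u(x)\one_u(x')\,d\alpha(u)+\int\sigma_u(x)\sigma_u(x')\,d\beta(u),\label{eq:K}\\
d\alpha=\frac{s^2(1+pg^2)\,du}{Z(1-g^2)^{(p+3)/2}}+d|\nu_\sing|,\qquad
d\beta=\frac{(p+1)s^2\,du}{Z(1-g^2)^{(p+3)/2}}+d|\nu_\sing| .\label{eq:ab}
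\end{gather}
In particular, $K[0]$ is the infinite-width NTK at initialization.

\begin{theorem}\label{thm:limit}
Under Assumption \ref{ass}, the set $\mathcal M$ of representations minimizing $J$ is nonempty, and all its members have the same $g$. In probability, the empirical law of the units converges weakly to $\gamma_g$, and
\[
\inf_{\nu\in\mathcal M}\|K_\theta-K[\nu]\|_{\rm tr}\to0,
\]
where the norm is the trace norm on $L_2(P)$. Moreover $\|h_\theta-f_0\|=o_p(n^{-1/4})$.
\end{theorem}

The set $\mathcal M$ depends only on $f_0$ and $s$. For a finite network it is explicit.

\begin{corollary}\label{cor:finite}
Suppose also that $f_0=\sum_{l=1}^r c_l\sigma_{v_l}$, with linearly independent kinks $v_l$. Then the empirical law of the units converges to the initial law $\gamma$, while
\[
K_\theta(x,x')\to K[0](x,x')+\sum_{l=1}^r|c_l|\big\{\sigma_{v_l}(x)\sigma_{v_l}(x')+\bar x\cdot\bar x'\,\one_{v_l}(x)\one_{v_l}(x')\big\}
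\]
in trace norm, in probability.
\end{corollary}

Here a vanishing fraction of very large units carries the whole regression function, and changes the kernel by a term of order one. This is a rigorous form, in fixed dimension, of the condensation predicted in \cite{meegen,twofluid}.

\section{Lazy Training}
\subsection{Theoretical Guarantee}
Call a function \emph{tempered} if it is smooth and it and each of its derivatives grow at most polynomially.

\begin{assumption}\label{ass:red}
For each $S\neq[p]$ that is used, $f_S(x)=F(x^S)+\sum_{l=1}^rb_l\sigma_{v_l}(x)$, where $F$ is tempered and the $v_l$ are finitely many kinks of $f_0$ that vanish on $[p]\setminus S$.
\end{assumption}

\begin{theorem}\label{thm:vi}
Under Assumptions \ref{ass} and \ref{ass:red}, both ridge and early stopping satisfy
\[
\|\hat f_S-f_S\|=o_p(n^{-1/4}),\qquad \hat V_S-V_S=(P_n'-P)\epsilon_S^2+o_p(n^{-1/2}).
\]
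Hence the $\widehat\VI_j$ and $\hat\psi_j$ are jointly asymptotically normal at rate $\sqrt n$. In particular,
\[
\sqrt n\,(\widehat\VI_j-\VI_j)\to_d\mathcal N(0,\tau_j^2),\qquad \tau_j^2=\mathrm{Var}\big(\epsilon_{[p]\setminus\{j\}}^2-\epsilon^2\big).
\]
The test-sample variance of $(Y-\hat f_{[p]\setminus\{j\}})^2-(Y-h_\theta)^2$ is consistent for $\tau_j^2$.
\end{theorem}

These are the efficient influence functions \cite{williamson}, and Wald intervals are asymptotically valid when $\tau_j>0$.

\begin{corollary}\label{cor:mix}
Let $X$ follow any finite mixture of nondegenerate Gaussians, let $f_0$ be any finite two-layer ReLU network, and let $Y$ have all moments. With the tuning of Assumption \ref{ass}(c), Theorem \ref{thm:vi} holds for every $S$.
\end{corollary}

\subsection{Fixed Kernels and Noiseless Training}
Given the trained model, the bias of $\hat V_S$ is exactly $\|\hat f_S-f_S\|^2$. Corollary \ref{cor:mix} makes it $o_p(n^{-1/2})$ in both of the following examples.

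\begin{proposition}\label{prop:need}
(a) Let $p\ge5$, $d=p-1$, $S=[d]$, $X\sim\mathcal N(0,I_p)$ and
\[
Y=\Big(X_1-z_1-\sum_{j=2}^dz_jX_j\Big)_++X_p .
\]
Consider any estimator $\hat f_S$ that is affine in the responses, with coefficients depending only on the $X_i^S$ and on independent randomness. For almost every $z\in\R^d$, $\|\hat f_S-f_S\|^2$ is not $O_p(n^{-1/2})$.

(b) There are a Gaussian $X\in\R^2$ and a $v\in\Sp$ such that the following holds for $Y=\sigma_v(X)$ and $S=\{1\}$. Let $m>n$, $\lambda=n^{-1/2}$, and let $\theta$ be any global minimizer of $R_n(h_\theta)+\lambda N/2$. Then $\inf_\Delta\|F_\Delta-f_S\|\ge c$ with probability tending to one.
\end{proposition}

Part (a) covers ridge regression and early stopping with any kernel and tuning chosen without the responses, including the NTK at initialization. It is a pointwise counterpart of the linear minimax bound of \cite{parhi}. Part (b) shows that width cannot replace noise.

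\subsection{Proof Overview}
Fix all units but one. Its output weight may take either sign, and averaging over the two signs cancels the first-order effect of the unit on the loss. The data can therefore attract the hidden weights to some directions, but they cannot create a barrier in any direction. Strong attraction would force large output weights. So if $N$ is bounded, every direction retains a constant share of its initial probability. Exchangeability and a martingale inequality turn this into the coupling of Theorem \ref{thm:fresh}.

The Gibbs variational principle bounds $N$ and identifies the limit in Theorem \ref{thm:limit}. Mass that escapes to infinity produces the singular term.

For Theorem \ref{thm:vi}, the untrained units approximate the tempered part of $f_S$. For the kinks, we show that a network of bounded norm within $o(n^{-1/4})$ of $f_0$ must place constant mass within $o(n^{-1/6})$ of each kink. The gradient features of those units then reproduce the kink to accuracy $o(n^{-1/4})$, even after variables are removed.

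\section{Discussion}
The two parts of the trained kernel have different roles. The learned part supplies the nonsmooth features that a reduced model inherits from the full one. The limiting kernel holds no information about the dependence among the covariates. In our proof, that dependence is learned afterwards by the untrained part.

The results have several limits. They concern the stationary law \eqref{eq:gibbs}, and we do not bound the time needed to reach it. They are asymptotic for a fixed distribution in a fixed dimension, and the constants may be exponentially large in $p$ and $1/s^2$. Only Theorem \ref{thm:fresh} extends beyond two layers. Early stopping is analyzed for the linearized model. As with retraining, a variable of zero importance has $\tau_j=0$ and needs a separate test \cite{williamson}.

\appendix
\section{Supporting Lemmas and Proofs}
\subsection{Known Results}
\begin{itemize}
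\item[(F1)] \emph{Haussler's packing lemma} \cite[Lemma 5.14]{matousek}. For every probability measure $Q$ on $\R^d$ and $k\geq1$, there are $k$ half-spaces such that every half-space differs from one of them on a set of $Q$-measure at most $C_dk^{-1/d}$. The exponent is $d$ because half-spaces cut $O(n^d)$ subsets from $n$ points.

\item[(F2)] Suppose a class of functions bounded by $1$ has $L_2(Q)$ covering numbers at most $C\eta^{-V}$ for every $Q$. Then its closed convex hull has log covering numbers at most $C\eta^{-b}$, with $b=2V/(V+2)$ \cite[Theorem 2.6.9]{vw}. If a class bounded by $1$ has this uniform entropy bound and $L_2(P)$ radius at most $\delta$, then $\E\sup|(P_n-P)f|\le C(\delta^{1-b/2}n^{-1/2}+\delta^{-b}n^{-1})$ \cite[Theorem 2.1]{vw11}.

\item[(F3)] \emph{The Ingham--Kahane inequality} \cite{kl}. If $z_l\in\R^d$ are $\delta$-separated and $Q$ is a cube of side $\Omega= C_d/\delta$, then $\int_Q|\sum_lc_le^{i\xi\cdot z_l}|^2d\xi\ge c_d\Omega^d\sum_l|c_l|^2$.

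\item[(F4)] The map $\psi\mapsto\int\one\{u\cdot z>0\}\psi(u)\,du$ multiplies spherical harmonics of odd degree $l$ on $\Sp$ by numbers of absolute value $\asymp l^{-(p+1)/2}$ \cite[Appendix D]{bach}.

\item[(F5)] Suppose the empirical measure of $(\theta_1,\dots,\theta_m)\sim Q_m$ converges in distribution to a random $\mu$. Then $\liminf m^{-1}\KL(Q_m\|\gamma^{\otimes m})\ge\E\,\KL(\mu\|\gamma)$, for any Gaussian $\gamma$. Indeed, for bounded continuous $G\le\KL(\cdot\|\gamma)$, the entropy inequality, Sanov's theorem and Varadhan's lemma give the lower bound $\E G(\mu)$. Now let $G$ increase to $\KL(\cdot\|\gamma)$.
\end{itemize}

\subsection{Supporting Lemmas}
Let $\cV$ consist of the functions $f=\sum_{j=1}^{p+1}\bar x_j\int\one_u\,d\nu_j(u)$, and let $\|f\|_\cV$ be the infimum of $\sum_j\|\nu_j\|$. Then
\begin{equation}\label{eq:V}
|f(x)|\le\|f\|_\cV|\bar x|,\qquad \|f_\nu\|_\cV\le C\|\nu\|,\qquad \|\Delta\cdot\phi_\theta(x^S)\|_\cV\le C\sqrt N|\Delta| .
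\end{equation}
Put $\delta_n=n^{-\zeta/2}$ and $W(f)^2=\|f\|^2+\delta_n^2\|f\|_\cV^2$.

\begin{lemma}\label{lem:emp}
There is $\eta_n=o_p(1)$, depending only on the training data, such that for all $f\in\cV$ and all $S$,
\[
\big|\|f\|_n^2-\|f\|^2\big|\le\eta_nW(f)^2,\qquad |(P_n-P)(\epsilon_Sf)|\le\eta_n\delta_nW(f).
\]
\end{lemma}
\begin{proof}
By homogeneity take $W(f)=\delta_n$, so that $\|f\|\le\delta_n$ and $\|f\|_\cV\le1$. Let $B=n^\kappa$, and let $E$ be the event that $|\bar X|$ and all $|\epsilon_S|$ are at most $B$. By (F1), the functions $\pm\one_u\bar x_j\one_E/B$ satisfy (F2) with $V=2p$. So the functions $f\one_E/B$ have entropy exponent $b=2p/(p+1)$. The same is true of their Lipschitz images $f^2\one_E/B^2$ and $\epsilon_Sf\one_E/B^2$, which have $L_2(P)$ norm at most $\delta_n$.

The expected supremum of either deviation on $E$ is thus at most $CB^2\delta_n^2(y+y^2)$, where $y=\delta_n^{-1-b/2}n^{-1/2}$. Since $\zeta<(p+1)/(2p+1)$, $y$ is a negative power of $n$. The bound is therefore $o(\delta_n^2)$ for small $\kappa$. The contribution from $E^c$ is at most $(P_n+P)[(|\bar X|^2+|\epsilon_S||\bar X|)\one_{E^c}]$. Its mean is $o(\delta_n^2)$ because all moments are finite.
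\end{proof}

\begin{lemma}\label{lem:sep}
Write the $d$ coordinates in $S$ as $(x_1,y)$, and let $z=(z_1,z')\in\R\times\R^{d-1}$. For $r\in\{0,1\}$ put $e_z=(x_1-z_1-z'\cdot y)_+^r$, which is an indicator when $r=0$. If the points $z^l$ lie in a fixed bounded set and are $\delta$-separated, $\delta\le1$, then
\[
\Big\|\sum_lc_le_{z^l}\Big\|^2\ge c\,\delta^{2r+1}\sum_lc_l^2 .
\]
\end{lemma}
\begin{proof}
Let $f$ be the sum, take $\Omega$ from (F3), and let $D$ be the forward difference in $x_1$ with step $1/\Omega$. For $y\in[0,1]^{d-1}$, the function $D^{r+1}f$ is supported in a fixed bounded set. The density of $X^S$ is bounded below on bounded sets. Plancherel's theorem in $x_1$ therefore gives
\[
\|f\|^2\ge c\int_{[0,1]^{d-1}}\int_\Omega^{2\Omega}\Big|\frac{e^{i\omega/\Omega}-1}{\omega}\Big|^{2r+2}\Big|\sum_lc_le^{-i(\omega,\omega y)\cdot z^l}\Big|^2d\omega\,dy .
\]
The first factor is at least $c\,\Omega^{-2r-2}$. The substitution $\xi=(\omega,\omega y)$ has Jacobian $\omega^{d-1}$, and its image contains the cube $[\Omega,2\Omega]\times[0,\Omega]^{d-1}$. Apply (F3).
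\end{proof}

\begin{lemma}\label{lem:kink}
Let $v\in\Sp$ with $\omega=(v_1,\dots,v_p)\neq0$. The number $c_v=\nu(\{v\})+\nu(\{-v\})$ is the same for all representations. If $c_v\ne0$, then for every $B$ there are $c,M>0$ such that, for all small $\delta$,
\[
\|\nu'\|\le B,\quad \|f_{\nu'}-f_0\|\le c\,\delta^{3/2}\quad\Longrightarrow\quad|\nu'|\{u:\mathrm{dist}(u,\pm v)\le M\delta\}\ge c .
\]
\end{lemma}
\begin{proof}
Use Euclidean coordinates $(x_1,y)$ in which $v\cdot\bar x=|\omega|x_1$. Then $u\cdot\bar x=A_ux_1+B_u(y)$, where $|A_u|\le1$ and $B_u$ is affine. The map $u\mapsto B_u$ is linear with kernel $\R v$. So the coefficient vector of $B_u$ has length at least $c\,\mathrm{dist}(u,\pm v)$.

Choose a smooth $\chi$ supported in $(-1,1)$ with $0\le\chi\le1=\chi(0)$, and set
\[
T_\delta f=\int_{[0,1]^{p-1}}\int f(x_1,y)\,\delta^{-2}\chi''(x_1/\delta)\,dx_1\,dy .
\]
By Cauchy--Schwarz, $|T_\delta f|\le C\delta^{-3/2}\|f\|$. Two integrations by parts give $T_\delta\sigma_u=|A_u|\int\chi\big(-B_u(y)/(A_u\delta)\big)dy$, read as zero when $A_u=0$. Hence $T_\delta\sigma_{\pm v}=|\omega|$, and
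\[
0\le T_\delta\sigma_u\le\mathrm{Leb}\{y\in[0,1]^{p-1}:|B_u(y)|\le\delta\}\le\min\{1,\ C\delta/\mathrm{dist}(u,\pm v)\}.
\]
By dominated convergence, $T_\delta f_0\to|\omega|c_v$. This proves the first claim. For small $c$ and $\delta$, the hypothesis gives $|T_\delta f_{\nu'}|\ge|\omega||c_v|/2$. Directions at distance more than $M\delta$ contribute at most $CB/M$. Taking $M$ large proves the second claim.
\end{proof}

For a law $\mu$ of one unit with finite second moment, let $\nu_\mu,\alpha_\mu,\beta_\mu$ be the images of $a|w|\,d\mu$, $a^2d\mu$ and $|w|^2d\mu$ under $(a,w)\mapsto w/|w|$. A \emph{state} consists of such a $\mu$ and finite measures $\nu',\alpha',\beta'$ on $\Sp$ for which $\left(\begin{smallmatrix}\alpha'&\nu'\\\nu'&\beta'\end{smallmatrix}\right)$ is positive semidefinite. Its \emph{totals} are $\nu_\mu+\nu'$, $\alpha_\mu+\alpha'$ and $\beta_\mu+\beta'$. Its \emph{energy} is
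\[
\mathcal E=s^2\KL(\mu\|\gamma)+\tfrac12(\|\alpha'\|+\|\beta'\|).
\]

\begin{lemma}\label{lem:var}
For every $\rho\in L_1(du)$, system \eqref{eq:g} has a unique solution, and $J(\nu)=s^2\KL(\gamma_g\|\gamma)+\|\nu_\sing\|$. A state with first total $\nu$ has $\mathcal E\ge J(\nu)$. Equality holds exactly when $\mu=\gamma_g$, $\nu'=\nu_\sing$ and $\alpha'=\beta'=|\nu_\sing|$. The other two totals are then given by \eqref{eq:ab}.
\end{lemma}
\begin{proof}
For each $Z\ge1$, the first equation of \eqref{eq:g} determines $g_Z$ pointwise. Let $r_Z=(1-g_Z^2)^{-(p+1)/2}/Z$. This equals $1/Z$ where $\rho=0$, and $|\rho|(1-g_Z^2)/((p+1)s^2|g_Z|)$ elsewhere. So $r_Z$ decreases continuously and strictly to zero as $Z$ grows. Also $1\le r_1\le C(1+|\rho|)$. Thus exactly one $Z$ satisfies $\int r_Z\,du=1$, which is the second equation.

Under $\gamma_g$, Gaussian integration shows that $u$ has density $r_Z$, that $|w|^2$ given $u$ has law $s^2\chi^2_{p+1}/(1-g^2)$, and that $a$ given $w$ is $\mathcal N(g|w|,s^2)$. Hence $\nu_{\gamma_g}=\rho\,du$, and $\alpha_{\gamma_g},\beta_{\gamma_g}$ are the first terms in \eqref{eq:ab}. Their densities are at most $C(1+|\rho|)$, so $\gamma_g$ has finite second moment. The formula for $J$ follows.

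Now take a state of finite energy. Then $\mu\ll\gamma$, so $\nu_\mu\ll du$. Thus $\nu'=\nu_\sing+\rho'du$ and $\nu_\mu=(\rho-\rho')du$ for some $\rho'$. Since $s^2\KL(\mu\|\gamma)=s^2\KL(\mu\|\gamma_g)+\int g\,d\nu_\mu-s^2\log Z$, we obtain
\[
\mathcal E-J(\nu)=s^2\KL(\mu\|\gamma_g)+\int(|\rho'|-g\rho')\,du+\Big(\frac{\|\alpha'\|+\|\beta'\|}2-\|\nu'\|\Big).
\]
The three terms are nonnegative, because $|g|<1$ and the matrix measure is semidefinite. They vanish exactly when $\mu=\gamma_g$, $\rho'=0$ and $\alpha'=\beta'=|\nu'|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fresh}}
We also write $\gamma$ for its marginals. Fix all units except the $i$-th, and write $\Pp_i,\E_i$ for the resulting conditional law and expectation. Put
\[
\ell(a,w)=H(a,w)-H(0,w),\qquad z(w)=\int e^{-\ell(a,w)}\gamma(da),\qquad Z_i=\int z\,d\gamma .
\]
Since $H(0,w)$ is constant in $w$, the conditional law of $\theta_i$ is $Z_i^{-1}e^{-\ell}\gamma$. For $|w|\le R$ and $G=\partial_a\ell(0,w)$, we have $|\ell-Ga|\le a^2/(4s^2)$.

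\emph{Step 1: averaging over the sign.} For $|w|\le R$,
\[
\tfrac12\big(e^{-\ell(a,w)}+e^{-\ell(-a,w)}\big)\ge e^{-a^2/(4s^2)}.
\]
Let $\gamma^R$ be the law of $W_i$. Integration gives a constant $c_1>0$ such that, for every Borel set $E$,
\begin{equation}\label{eq:minor}
\Pp_i(w_i\in E,\ |a_i|\ge s)\ge c_1\gamma^R(E)/Z_i .
\end{equation}

\emph{Step 2: the normalizing constant.} For $|w|\le R$, integration by parts in $a$ gives $\E_i[a/s^2+\partial_a\ell\mid w]=0$. Therefore $|G|\le\frac3{2s^2}\E_i[|a|\mid w]$. Also
\[
z(w)\le\int e^{-Ga+a^2/(4s^2)}\gamma(da)=\sqrt2\,e^{s^2G^2}.
\]
On the set $B=\{w:|w|^2+\E_i[a^2\mid w]\le R^2\}$ we thus have $z\le C_1:=\sqrt2e^{9R^2/(4s^2)}$. By Markov's inequality,
\begin{equation}\label{eq:Zi}
\frac{C_1}{Z_i}\ge\Pp_i(w_i\in B)\ge1-\frac{\E_i|\theta_i|^2}{R^2}.
\end{equation}

\emph{Step 3: revealing the units in order.} Let $\mathcal F_k=\sigma(\theta_1,\dots,\theta_k)$ and $M_k=\E[(N-A)_+\mid\mathcal F_k]$. For $i\le m/2$, exchangeability of the unrevealed units gives
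\[
\E[|\theta_i|^2\mid\mathcal F_{i-1}]\le\frac{m}{m-i+1}\E[N\mid\mathcal F_{i-1}]\le2(A+M_{i-1}).
\]
Combine \eqref{eq:minor} with \eqref{eq:Zi} and condition on $\mathcal F_{i-1}$. With $c_0=c_1/(2C_1)$, this yields
\[
\Pp(w_i\in E,\ |a_i|\ge s\mid\mathcal F_{i-1})\ge c_0\gamma^R(E)\qquad\text{on }\{M_{i-1}\le1\}.
\]
On that event, the conditional law of $\theta_i$ splits as $c_0Q+(1-c_0)Q'$, where $w\sim\gamma^R$ and $|a|\ge s$ under $Q$.

We finish with the classical Doeblin splitting. Generate the units in order. When $M_{i-1}\le1$, draw from $Q$ with $w_i=W_i$ if $\xi_i=1$, and from $Q'$ if $\xi_i=0$. When $M_{i-1}>1$, draw from the conditional law directly. The result has law $\pi$. By Doob's inequality, $\Pp(\max_kM_k>1)\le\E(N-A)_+$. \qed

\subsection{Proof of Theorem \ref{thm:limit} and Corollary \ref{cor:finite}}\label{app:limit}
It suffices to prove convergence along a further subsequence of any given subsequence. We may therefore fix data for which $\eta_n\to0$ and for which $P_n|\bar X|^2$ and $P_n|\epsilon||\bar X|$ stay bounded. Let $J^*$ be the infimum of $J$ over representations, and define
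\[
U(\theta)=\frac{R_n(h_\theta)-R_n(f_0)}\lambda=\frac{\frac12\|h_\theta-f_0\|_n^2-\langle\epsilon,h_\theta-f_0\rangle_n}{\lambda},\qquad
\mathcal G(Q)=\E_QU+\frac{s^2}m\KL(Q\|\gamma^{\otimes m}).
\]
By the Gibbs variational principle, $\pi$ minimizes $\mathcal G$, and $d\pi/d\gamma^{\otimes m}=\exp\{m(\mathcal G(\pi)-U)/s^2\}$.

\emph{Step 1: $\limsup\mathcal G(\pi)\le J^*$.} Fix a representation $\nu$, and let $\mu_B$ be $\gamma_g$ conditioned on $|(a,w)|\le B$. Put
\[
k=\lceil m/\log^2n\rceil,\qquad \kappa=k/m,\qquad \nu'=\nu-(1-\kappa)\nu_{\mu_B},\qquad b=\|\nu'\|.
\]
Under the trial law $Q$ the units are independent, and $m-k$ of them have law $\mu_B$. Each of the others is $\sqrt{b/\kappa}\,(\varsigma(u),u)$ plus independent $\mathcal N(0,n^{-2}I)$ noise. Here $u\sim|\nu'|/b$ and $\varsigma=d\nu'/d|\nu'|$. If $b=0$, only the noise is present. Then
\[
|\E_Qh_\theta(x)-f_0(x)|\le C|\bar x|/n,\qquad \mathrm{Var}_Q\,h_\theta(x)\le C|\bar x|^2/(\kappa m)=o(\lambda)|\bar x|^2 .
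\]
Hence $\E_QU\to0$. By convexity, each of the last $k$ units has relative entropy at most $b/(\kappa s^2)+O(\log n)$. Since $\kappa\log n\to0$,
\[
\limsup\mathcal G(Q)\le s^2\KL(\mu_B\|\gamma)+\|\nu-\nu_{\mu_B}\|.
\]
As $B\to\infty$, the right side tends to $J(\nu)$ by dominated convergence.

\emph{Step 2: the norm is bounded.} For large $n$, Lemma \ref{lem:emp} gives
\[
\langle\epsilon,f\rangle_n\le\delta_n(\|f\|_n+\delta_n\|f\|_\cV)\le\tfrac14\|f\|_n^2+\delta_n^2(1+\|f\|_\cV).
\]
We have $\|h_\theta-f_0\|_\cV\le C(1+N)$ and $\delta_n^2=o(\lambda)$. So, uniformly in $\theta$,
\begin{equation}\label{eq:U}
U\ge\|h_\theta-f_0\|_n^2/(4\lambda)-o(1)(1+N).
\end{equation}
With Step 1, this gives
\[
\E_\pi e^{mN/(8s^2)}\le e^{m(J^*+1)/s^2}\,\E_{\gamma^{\otimes m}}e^{mN/(4s^2)}\le e^{Cm}.
\]
Hence there is a constant $A=A(J^*,s,p)$ with
\begin{equation}\label{eq:A}
\E_\pi(N-A)_+\to0 .
\end{equation}
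Taking expectations in \eqref{eq:U} now gives
\begin{equation}\label{eq:budget}
\frac{\E_\pi\|h_\theta-f_0\|_n^2}{4\lambda}+\frac{s^2}m\KL(\pi\|\gamma^{\otimes m})\le J^*+o(1).
\end{equation}

\emph{Step 3: the limit.} Let $\hat\mu$ be the empirical law of the units. Then $h_\theta=f_{\nu_{\hat\mu}}$, and $K_\theta$ is \eqref{eq:K} with the measures $\alpha_{\hat\mu},\beta_{\hat\mu}$. By \eqref{eq:A}, the tuple $(\hat\mu,\nu_{\hat\mu},\alpha_{\hat\mu},\beta_{\hat\mu})$ is tight for weak convergence. Let $(\mu,\nu,\alpha,\beta)$ be a subsequential limit in distribution.

By \eqref{eq:budget} and Lemma \ref{lem:emp}, $\nu$ is almost surely a representation. By \eqref{eq:budget} and (F5), $\mu\ll\gamma$ almost surely. Put $(\nu',\alpha',\beta')=(\nu-\nu_\mu,\alpha-\alpha_\mu,\beta-\beta_\mu)$. Apply the portmanteau theorem to $(c_1a+c_2|w|)^2\chi(w/|w|)$, for real $c_1,c_2$ and continuous $\chi\ge0$. It shows that $(\mu,\nu',\alpha',\beta')$ is a state.

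For $s'>s$, let $\gamma'=\mathcal N(0,s'^2I)$ and $c'=\frac1{2s^2}-\frac1{2s'^2}$. Then
\[
m^{-1}\KL(\pi\|\gamma^{\otimes m})=m^{-1}\KL(\pi\|\gamma'^{\otimes m})+c'\,\E_\pi N-(p+2)\log(s'/s).
\]
Apply (F5) to the first term on the right, and Fatou's lemma to $N=\|\alpha_{\hat\mu}\|+\|\beta_{\hat\mu}\|$. Using the same identity for $\mu$, we get
\[
\liminf m^{-1}\KL(\pi\|\gamma^{\otimes m})\ge\E\big[\KL(\mu\|\gamma)+c'(\|\alpha'\|+\|\beta'\|)\big].
\]
As $s'\to\infty$, the right side tends to $\E\mathcal E/s^2$. By Lemma \ref{lem:var}, $\mathcal E\ge J(\nu)\ge J^*$. Comparison with \eqref{eq:budget} forces $\mathcal E=J(\nu)=J^*$ almost surely, and also $\E_\pi\|h_\theta-f_0\|_n^2=o(\lambda)$. Lemma \ref{lem:emp} transfers this rate to $L_2(P)$.

Thus $\nu\in\mathcal M$, $\mu=\gamma_g$, and $\alpha,\beta$ are given by \eqref{eq:ab}. Suppose two members of $\mathcal M$ had different $g$. By strict convexity of relative entropy, the average of their optimal states would have energy below $J^*$, contradicting Lemma \ref{lem:var}.

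Finally, hyperplanes are $P$-null, so $u\mapsto\sigma_u$ and $u\mapsto\bar x_j\one_u$ are continuous into $L_2(P)$. The integrands in \eqref{eq:K} are therefore continuous in trace norm on the compact set $\Sp$. Weak convergence of $\alpha_{\hat\mu}$ and $\beta_{\hat\mu}$ then implies trace-norm convergence of the kernels. This proves the theorem.

For the corollary, Lemma \ref{lem:kink} shows that every representation has $J(\nu)\ge\|\nu_\sing\|\ge\sum_l|c_l|$. The measure $\sum_lc_l\delta_{v_l}$ attains this value. So every minimizer is supported on the points $\pm v_l$, and has the form $\sum_l\{c_l\delta_{v_l}+t_l(\delta_{v_l}-\delta_{-v_l})\}$. This measure represents $f_0+\sum_lt_l\,v_l\cdot\bar x$. Linear independence gives $t_l=0$ for all $l$. \qed

\subsection{Proof of Theorem \ref{thm:spec}}
(a) Take $A$ from \eqref{eq:A}, which holds in probability over the data. For $H=mR_n(h_\theta)/(\lambda s^2)$ and $|w_i|\le R$,
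\[
0\le\partial_{a_i}^2H\le\frac{R^2P_n|\bar X|^2}{\lambda ms^2}=o_p(1).
\]
So Theorem \ref{thm:fresh} applies conditionally on the data, with probability tending to one. The law of $(\xi_i,W_i)_i$ does not depend on the data, so these variables are independent of it. We call the units with $\xi_i=1$ \emph{marked}. The directions $W_i/|W_i|$ are uniform on $\Sp$.

(b) For a positive operator $K$, let $T_k(K)$ be the sum of its eigenvalues beyond the $k$-th. It is the minimum of $\mathrm{tr}((I-\Pi)K)$ over orthogonal projections $\Pi$ of rank at most $k$. Hence it is monotone and superadditive in $K$. Write $T_k$ for its value at our kernel.

\emph{Upper bound.} Apply (F1) to the law of the coordinates in $S$, weighted by $|\bar x^S|^2$. In each feature, replace the half-space by the nearest of the $k$ chosen ones. The new features span a space of dimension at most $(d+1)k$. The total squared error is at most $CNk^{-1/d}$. With the bound $CN$ on the trace, this gives $T_k\le Ck^{-1/d}$. The upper bound follows from $k\Lambda^S_{2k}\le T_k$.

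\emph{Lower bound.} Use the notation of Lemma \ref{lem:sep} with $r=0$. A marked unit whose $x_1$-weight is positive has the bias feature $a_ie_z/\sqrt m$, where $|a_i|\ge s$. Its parameter $z$ has a multivariate Cauchy density, which is bounded below on $[0,1]^d$.

Place $L=l^d$ cubes of side $1/(2l)$ on a grid of spacing $1/l$ in $[0,1]^d$. Each index $i\le m/2$ independently gives a marked point in any given cube with probability at least $c/L$. By Chernoff's bound, every collection of $\lceil L/2\rceil$ cubes contains at least $c'm$ marked points, except with probability $2^Le^{-c''m}$. By a union bound, this holds for all $L\le cm$ with probability tending to one.

At least $L/2$ cubes then contain at least $c'm/L$ marked points each. Form $\lceil c'm/L\rceil$ disjoint groups, each having one point from every such cube. By Lemma \ref{lem:sep}, the operator formed by the bias features of one group has at least $L/2$ eigenvalues of size at least $c/(ml)$. For $k\le L/4$, superadditivity gives
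\[
T_k\ge\frac{c'm}L\cdot\frac L4\cdot\frac c{ml}.
\]
Taking $l=\lceil(4k)^{1/d}\rceil$ yields $T_k\ge ck^{-1/d}$ for all $k\le cm$. For a large constant integer $B$, the upper bound then gives $Bk\Lambda_k^S\ge T_k-T_{Bk}\ge\frac c2k^{-1/d}$. \qed

\subsection{Proof of Theorem \ref{thm:vi} and Corollary \ref{cor:mix}}
Work on the event of Theorem \ref{thm:spec}(a), and let $S\ne[p]$. We first construct $\Delta^*$ such that
\begin{equation}\label{eq:approx}
\|F_{\Delta^*}-f_S\|^2+\|F_{\Delta^*}-f_S\|_n^2+|\Delta^*|^2/t=o_p(n^{-1/2}).
\end{equation}
It is a sum of pieces. The first piece has coefficient $-a_i/\sqrt m$ on each output weight. It cancels $h_\theta(x^S)$ exactly and has squared length at most $N$.

\emph{Step 1: tempered functions, from the marked units.} Let $F$ be tempered and $B=n^\kappa$. Put $F_B(x)=F(x)\chi(x/B)$, where $\chi$ is smooth, compactly supported and equal to $1$ on the unit ball. All moments are finite, so $\E(F-F_B)^2(X^S)=o(1/n)$.

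Transfer $F_B$ to the upper hemisphere by $x\mapsto\bar x/|\bar x|$, and extend it to an odd function on $\Sp$. The result vanishes near the equator. It is smooth, and its $C^{p+1}$ norm is at most $CB^C$. By (F4), $F_B=\int\one_u\psi(u)\,du$ with $\int\psi^2du\le CB^C$. Choose $\kappa$ so small that $\int\psi^2du=o(n^{\zeta-1/2})$.

With probability tending to one there are $M\ge cm$ marked units. Give the bias feature of each the coefficient $\sqrt m\,\psi(u_i)/(Ma_i)$. This produces the function $M^{-1}\sum_{\rm marked}\psi(u_i)\one_{u_i}(x^S)$. The directions $W_i/|W_i|$ are independent of the data and of the marks. So at every $x$, the average formed with these directions has mean $F_B(x^S)$ and variance at most $\int\psi^2du/M$. Since $m\ge n^\zeta$, the squared error is $o_p(n^{-1/2})$ in both norms. Since $|a_i|\ge s$, the coefficients have squared length $O_p(\int\psi^2du)=o_p(tn^{-1/2})$.

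\emph{Step 2: kinks, from the learned units.} Let $v$ be a kink from Assumption \ref{ass:red}. By Theorem \ref{thm:limit}, there is a deterministic $\delta=o(n^{-1/6})$ with $\|h_\theta-f_0\|=o_p(\delta^{3/2})$. By Lemma \ref{lem:kink}, with probability tending to one there is a sign $\varsigma$ for which $I=\{i:|u_i-\varsigma v|\le C\delta\}$ satisfies $m^{-1}\sum_I|a_i||w_i|\ge c$. Cauchy--Schwarz and $N\le A+1$ give $\sum_Ia_i^2\ge cm$.

Give the hidden weights of each $i\in I$ the coefficient vector $\sqrt m\,a_i\varsigma v/\sum_{l\in I}a_l^2$. The total squared length is $O(1)$. Since $v\cdot\bar x^S=v\cdot\bar x$, the resulting function is a convex combination of the functions $(\varsigma v\cdot\bar x)\one_{u_i}(x^S)$. Each of these differs from $\sigma_{\varsigma v}(x)$ by at most
\[
e(x)=C\delta|\bar x|\,\one\{|v\cdot\bar x|\le C\delta|\bar x|\}.
\]
Within the ball of radius $r\geq1$, the set in the indicator has volume at most $C\delta r^p$. Summing over dyadic shells and using the decay of the density gives $\|e\|^2\le C\delta^3=o(n^{-1/2})$. As $e$ is deterministic, also $\|e\|_n^2=o_p(n^{-1/2})$.

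If $\varsigma=-1$, add the affine function $\sigma_v-\sigma_{-v}=v\cdot\bar x^S$ by Step 1. Summing the finitely many pieces proves \eqref{eq:approx}.

\emph{Step 3: estimation.} Both algorithms satisfy, for every $\Delta^*$,
\begin{equation}\label{eq:basic}
L(\hat\Delta)+\frac{|\hat\Delta-\Delta^*|^2}{4t}\le L(\Delta^*)+\frac{|\Delta^*|^2}t .
\end{equation}
For ridge, use optimality and $|\hat\Delta-\Delta^*|^2\le2|\hat\Delta|^2+2|\Delta^*|^2$. For gradient descent, sum the standard inequality
\[
L(\Delta_{j+1})-L(\Delta^*)\le\frac k{2t}\big(|\Delta_j-\Delta^*|^2-|\Delta_{j+1}-\Delta^*|^2\big)
\]
over the $k$ steps, and use that $L(\Delta_j)$ decreases.

Let $D=F_{\hat\Delta}-F_{\Delta^*}$. Expanding the squares in \eqref{eq:basic} gives
\[
\tfrac12\|D\|_n^2+\frac{|\hat\Delta-\Delta^*|^2}{4t}\le\frac{|\Delta^*|^2}t+\langle\epsilon_S,D\rangle_n+\|F_{\Delta^*}-f_S\|_n\|D\|_n .
\]
We have $1/t=\delta_n^2$. By \eqref{eq:V} and Lemma \ref{lem:emp}, the left side is at least $cW(D)^2$ with probability tending to one. Since $D$ depends only on $x^S$, $P(\epsilon_SD)=0$. So by Lemma \ref{lem:emp} and \eqref{eq:approx}, the right side is at most $o_p(n^{-1/2})+o_p(n^{-1/4})W(D)$. The lemma is uniform over $\cV$, so the dependence of the features on the responses causes no difficulty. We conclude that
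\[
W(D)=o_p(n^{-1/4}),\qquad \|\hat f_S-f_S\|=o_p(n^{-1/4}),\qquad |\hat\Delta|^2=o_p(n^{\zeta-1/2}).
\]

\emph{Step 4: inference.} Now let $D=\hat f_S-f_S$. The case $S=[p]$ is included, by Theorem \ref{thm:limit}. We have $D(x)^2\le O_p(n^{\zeta-1/2})|\bar x|^C$ and $\|D\|^2=o_p(n^{-1/2})$. Splitting at $|\bar x|=n^\kappa$ for small $\kappa$, and using $\zeta<1$, gives $PD^4=o_p(1)$. Next,
\[
\hat V_S-P_n'\epsilon_S^2=P_n'D^2-2P_n'(\epsilon_SD).
\]
Condition on the training sample and on $\theta$. The first term is nonnegative with mean $o_p(n^{-1/2})$. The second has mean zero and variance at most $4n^{-1}(P\epsilon_S^4\,PD^4)^{1/2}=o_p(1/n)$. This proves the expansion, and the central limit theorem gives joint normality. Finally, $PD^4=o_p(1)$ implies that $(Y-\hat f_S)^2\to\epsilon_S^2$ in $L_2(P)$, in probability. So the sample variance is consistent.

For the corollary, merge neurons that share a hyperplane. Then $f_0$ is an affine function plus a finite combination of kinks. A kink that vanishes on $[p]\setminus S$ is unchanged by conditioning on $X^S$. Every other term has a tempered conditional expectation under each mixture component, by Example \ref{ex}. The component probabilities given $X^S$ are a softmax of quadratic functions, so they are tempered too. Thus Assumption \ref{ass:red} holds, and Assumption \ref{ass}(a,b) is immediate. \qed

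\subsection{Proof of Proposition \ref{prop:need}}
(a) Here $f_S=e_z$, in the notation of Lemma \ref{lem:sep} with $r=1$. The residual vector $\varepsilon=(X_{ip})_{i\le n}$ is standard normal and independent of the $X_i^S$. Write the estimator as $f^\circ+A(\mathsf Ee_z+\varepsilon)$, where $\mathsf E$ evaluates a function on the sample and $A:\R^n\to L_2(P)$ is linear.

Suppose the claim fails. Then there are a bounded set of positive measure and a constant $C_0$ such that, for all $z$ in that set and all large $n$, the squared error exceeds $C_0n^{-1/2}$ with probability at most $10^{-3}$. Let $\delta=Bn^{-1/6}$, with $B$ a large constant. Choose $L\ge c\delta^{-d}$ points $z^l$ of the set that are $\delta$-separated, and let $G$ be the span of the $e_{z^l}$. Use the same covariates and randomness for every $l$. Consider three events.
\begin{itemize}
\item At least $L/2$ of the errors $r_l=f^\circ+A\varepsilon+(A\mathsf E-I)e_{z^l}$ satisfy $\|r_l\|^2\le C_0n^{-1/2}$. By Markov's inequality, this fails with probability at most $1/500$.
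\item $\|A\|_\HS^2\le4C_0n^{-1/2}$. For an independent copy $\varepsilon'$, the quantity $\|A(\varepsilon-\varepsilon')\|^2$ exceeds $4C_0n^{-1/2}$ with probability at most $1/500$. By the Paley--Zygmund inequality, it is at least $\|A\|_\HS^2$ with conditional probability at least $1/12$. So this event fails with probability at most $12/500$.
\item $\|\mathsf E|_G\|_\HS^2\le2nL$. The left side has mean $nL$, so this fails with probability at most $1/2$.
\end{itemize}
Take an outcome on which all three hold. Let $G'$ consist of the sums $\sum c_le_{z^l}$ over the indices in the first event, with $\sum c_l=0$. Then $L/4\le\dim G'\le L$. The operator $A\mathsf E-I$ maps such a sum to $\sum c_lr_l$. By Lemma \ref{lem:sep}, for large $B$,
\[
\|(A\mathsf E-I)|_{G'}\|_\HS^2\le LC_0n^{-1/2}/(c\delta^3)\le L/64 .
\]
So the compression of $A\mathsf E$ to $G'$ has trace at least $L/8$. This trace is also at most $\|A\|_\HS\|\mathsf E|_G\|_\HS\le(8C_0n^{1/2}L)^{1/2}$. Hence $L=O(n^{1/2})$. This contradicts $L\ge cn^{d/6}$, since $d\ge4$.

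(b) Let $X$ be centered with covariance $\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$, and let $v$ maximize $\|\sigma_v\|$ over $\Sp$. A constant neuron has squared norm at most $1$, whereas $(1,1,0)/\sqrt2$ gives $2$. For fixed bias, the norm increases strictly with the variance of $v\cdot\bar X$. Therefore $v_1=v_2\ne0$, and $f_{\{1\}}$ is strictly convex in $x_1$. By Cauchy--Schwarz, the continuous function $q(u)=P(\sigma_v\sigma_u)/\|\sigma_v\|^2\in[0,1]$ equals $1$ only at $u=v$.

We use a dual certificate, as in \cite{duval}. Since $m>n$, Carath\'eodory's theorem shows that $\theta$ yields a minimizer of $R_n(f_\nu)+\lambda\|\nu\|$ over signed measures. Rescaling shows that $|a_i|=|w_i|$. By convex duality, $\hat r=(Y-h_\theta)/\lambda$ maximizes
\[
\langle r,Y\rangle_n-\tfrac\lambda2\|r\|_n^2\qquad\text{subject to}\qquad\sup_u|\langle r,\sigma_u\rangle_n|\le1 .
\]
Stationarity in $a_i$ gives $|\langle\hat r,\sigma_{u_i}\rangle_n|=1$ for every nonzero unit.

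Let $\hat u$ attain $\kappa_n=\max_u\langle\sigma_v,\sigma_u\rangle_n$. Uniform convergence gives $\hat u\to v$ in probability. The class $\{\sigma_v\sigma_u\}$ is Lipschitz in $u$, so its empirical process is asymptotically equicontinuous. Hence
\[
0\le\kappa_n-\|\sigma_v\|_n^2\le(P_n-P)\big(\sigma_v(\sigma_{\hat u}-\sigma_v)\big)=o_p(\lambda).
\]
Thus $r^*=\sigma_v/\kappa_n$ is feasible, with $\langle r^*,Y\rangle_n=1-o_p(\lambda)$. Feasibility of $\hat r$ gives $\langle\hat r,Y\rangle_n\le1$. Comparing the objective values yields $\langle\hat r,Y\rangle_n\to1$ and $\|\hat r\|_n^2\le\|r^*\|_n^2+o_p(1)$. Therefore
\[
\|\hat r-r^*\|_n^2\le2\|r^*\|_n^2-2\langle\hat r,Y\rangle_n/\kappa_n+o_p(1)=o_p(1).
\]
It follows that $\langle\hat r,\sigma_u\rangle_n\to q(u)$ uniformly in $u$. So the directions of all nonzero units converge uniformly to $v$. Zero units have zero gradient features.

Fix a compact interval of positive length that avoids the point $-v_3/v_1$. With probability tending to one, every $F_\Delta$ is affine in $x_1$ on this interval. The strictly convex function $f_{\{1\}}$ is at a positive $L_2$ distance from the affine functions there. \qed

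\end{document}
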